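# The Price of a Consistent Division in Divide-and-Conquer Graph Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer graph matching cuts two graphs into small clusters, and corresponding vertices must land in the same cluster. We ask how many bits the graphs must share for this to be possible. For $\rho$-correlated $G(n,1/2)$ graphs and $k$ clusters, with $\log k\gg\log\log n$, the answer is asymptotically $\frac{1-\rho^2}{\rho^2}\,n\log k$, for any number of rounds of conversation. If a coordinator who sees both graphs broadcasts advice, it is $\frac{1-\rho}{1+\rho}\,n\log k$. The case $k=n$ gives the communication complexity of exact graph matching. For every dense stochastic block model, we find the constant for almost exact matching by one message or by a coordinator, and the remaining constants within a factor $\rho^{-2}$. It follows that joint spectral clustering cannot split large blocks consistently unless the embedding dimension is nearly as large as the clusters.

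## 1 Introduction

Large graph matching problems become manageable once both graphs are divided into corresponding pieces. The LSGM algorithm of Lyzinski et al. [1] does this by embedding each graph separately, aligning the embeddings on the seeds, and running $k$-means on all of the embedded points. Its authors prove that the clusters recover the blocks of a stochastic block model (SBM). Their best running times, however, need clusters that are both consistent and small, and they expect consistency to fail when the clusters are smaller than the blocks [1, Remarks 3.1.2 and 3.3.1, Section 5.2].

In that procedure each graph affects the division of the other only through a rotation, the centroids and the cluster sizes. This suggests a question. *How much information must pass between two graphs before they can be divided consistently into $k$ small clusters?*

Much is now known about when correlated random graphs can be matched [2, 3], how to match them efficiently [4], and what seeds contribute [5, 6]. That literature gives one algorithm full access to both graphs. The closest work that counts bits asks one party to reconstruct the other's graph. Mitzenmacher and Morgan [7] treat unlabeled random graphs that differ in few edges, and Vippathalla, Badiu and Coon [8] treat compression with a correlated graph at the decoder. For dense graphs with constant noise, reconstruction costs order $n^2$ bits. Sending the seed signatures of [5] gives a matching with $O(n\log n)$ bits. We know of no earlier lower bound or sharp constant for matching or for dividing in this setting.

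Theorem 4.1 supplies both. The lower bound treats a consistent division as a secret key: by symmetry, the messages say nothing about which vertices of a block occupy which cluster. Our constants are therefore ones known from secret key generation, especially the work of Liu, Cuff and Verdú [9] (see also [10]), and from common randomness [11, 12]. The protocols in those papers assume that the two parties' samples are already aligned, which is exactly what is missing here. We show that the missing alignment costs nothing, to first order, in the sharp cases above, and at most a factor $\rho^{-2}$ in the others.

Several ingredients are borrowed. Forgetting vertex names saves $\log n!$ bits, as in [13]. Identification from quantized records is studied in [14]. Our centroid message is a noisy correlation-matrix memory [15], and our reduction to a single edge follows [16].

**Note:** Logarithms are base 2, except for $\ln$. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, and "w.h.p." for "with probability $1-o(1)$".

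## 2 Background

Let $V$ be the union of blocks $V_1,\dots,V_K$, of sizes $n_a$ summing to $n$. The graphs may also contain any number of seeds, which have block labels but are not counted in $V$. The pairs of edge indicators $(A_e,B_e)$ are independent. If $e$ joins blocks $a$ and $b$, both indicators are Bernoulli$(p_{ab})$, with $0<p_{ab}<1$, and their correlation is $\rho\in(0,1)$.

Let $\alpha,\beta$ be independent uniform block-preserving permutations of $V$. Site 1 sees $A$ with each vertex $v$ named $\alpha(v)$, and site 2 sees $B$ with $v$ named $\beta(v)$. Both sites thus know the blocks, which is the conclusion of [1, Theorem 4.1]. All parties share random coins. We consider two kinds of protocol.

- In *type $r\in\{1,2,\dots,\infty\}$*, the sites exchange at most $r$ alternating messages, beginning with site 1.
- In *type $r=\star$*, a coordinator who sees both named graphs and the true correspondence broadcasts one message.

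Messages are prefix-free, and the *length* of a protocol is its expected total number of bits. At the end each site labels its own vertices, which defines maps $F_1,F_2:V\to[k]$. A *$k$-division* is a map $V\to[k]$ whose fibers have size at most $\lceil n/k\rceil$. A protocol is *consistent* if $F_1,F_2$ are $k$-divisions that differ at $o(n)$ vertices in expectation. For $k=n$ the outputs are numberings, and vertices with equal numbers are matched.

Our constants depend on one pair $(X,Y)$ of $\rho$-correlated Bernoulli$(p)$ variables. For a finite random variable $U$, put
$$c(U)=I(U;X|Y)+I(U;Y|X),$$
$$g(U)=I(X;Y)-I(X;Y|U),\qquad g_\star(U)=I(U;X)+I(U;Y).$$
The chain rule gives
$$c+g=I(U;X,Y),\qquad c+g_\star=2I(U;X,Y).\tag{2.1}$$
Let $\gamma_r(p)$ be the infimum of $c/g$ over transcripts $U$, with $g>0$, of randomized conversations of at most $r$ messages between holders of $X$ and $Y$. Let $\gamma_\star(p)$ be the infimum of $c/g_\star$ over all $U$ with $g_\star>0$.

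For $\gamma_\star$ we may take $U$ *symmetric*, meaning $I(U;X)=I(U;Y)$. To arrange this, exchange the roles of $X$ and $Y$ according to a fair coin that is recorded in $U$.

Three evaluations follow from known results.

**One message.** Here $c=I(U;X)-I(U;Y)$ and $g=I(U;Y)$. By [17], the supremum of $I(U;Y)/I(U;X)$ over Markov chains $U-X-Y$ is
$$\sigma=\sup_{x\ne p}\frac{D(\rho x+(1-\rho)p\,\|\,p)}{D(x\|p)}.$$
Convexity gives $\sigma\le\rho$, and the limit $x\to p$ gives $\sigma\ge\rho^2$. Hence
$$\rho^{-1}-1\ \le\ \gamma_1(p)=\sigma^{-1}-1\ \le\ \rho^{-2}-1.\tag{2.2}$$

**Unbiased edges.** For $p=1/2$, every transcript satisfies $g(U)\le\rho^2I(U;X,Y)$; see [9] or [10, Section 3.2]. With (2.1) and (2.2), this gives
$$\gamma_r(1/2)=\rho^{-2}-1\qquad(1\le r\le\infty).\tag{2.3}$$

**A coordinator.** By (2.1), $\lambda=(1+\gamma_\star)/2$ is the largest number with $\lambda g_\star(U)\le I(U;X,Y)$ for all $U$. By [18], this inequality is equivalent to $\mathbb E f(X)h(Y)\le\|f\|_{1/\lambda}\|h\|_{1/\lambda}$ for all $f,h$. That says that the noise operator with parameter $\sqrt\rho$ is a contraction from $L^{1/\lambda}$ to $L^2$. By [19], it is one exactly when $\rho\le\sinh((1-\lambda)u)/\sinh(\lambda u)$, where $u=|\ln(p/(1-p))|$. Solving for $\lambda$ gives
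$$\gamma_\star(p)=\frac{\operatorname{artanh}\!\big((1-2p)\frac{1-\rho}{1+\rho}\big)}{\operatorname{artanh}(1-2p)},\qquad \gamma_\star(1/2)=\frac{1-\rho}{1+\rho}.\tag{2.4}$$

Finally, set $\gamma_{r,a}=\min_b\gamma_r(p_{ab})$.

## 3 Dividing and matching with few bits

We describe the protocols here and analyze them in Section 4. None of them uses seeds.

Put $\kappa=\rho^2$ for conversations and $\kappa=(1+\rho)/2$ for a coordinator. Standardize all edge indicators to have mean 0 and variance 1. A sending site uses its own standardized entry as $z_e$. The coordinator uses the sum of the two entries divided by $\sqrt{2+2\rho}$. In both cases $z_e$ has variance 1, and it has covariance $\sqrt\kappa$ with a receiver's standardized entry $z'_e$.

For each block $a$, choose a block $b(a)$ and a variable $U_a$, admissible in the definition of $\gamma_r(p_{ab(a)})$, whose ratio $\gamma'_a$ is close to $\gamma_{r,a}$. Take $U_a$ symmetric if $r=\star$. If $r=\infty$, this choice fixes a finite number of rounds. Then fix a small $\epsilon>0$. Implied constants may depend on the model and on the $U_a$.

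### 3.1 Anchors and signatures

In each block, the $O(n/\log^2n)$ vertices with the smallest names at site 1 are *anchors*. Lemma 4.4 lets site 2 find them at a cost of $o(n)$ bits, which are added to the first message. Different uses of anchors below take disjoint sets of them.

The *signatures* $x_v,y_v\in\{0,1\}^{\ell_a}$ of a non-anchor $v\in V_a$ are its adjacencies, in $A$ and in $B$, to $\ell_a$ fixed anchors of block $b(a)$. The pairs $(x_v,y_v)$ are independent.

Let $Z$ be $X$, $Y$ or $(X,Y)$. We say that a word $u$ of length $\ell$ over the alphabet of $U$ *fits* a string $\zeta$ if, under the product law,
$$P(\zeta\,|\,u)\ge 2^{\ell(I(U;Z)-\epsilon)}P(\zeta).$$
Summing over $\zeta$ shows that, for each fixed $u$,
$$\mathbb P(u\text{ fits }Z^\ell)\le2^{-\ell(I(U;Z)-\epsilon)}.\tag{3.1}$$

### 3.2 Matching to a template

Let $r\in\{1,\star\}$, and let $S$ be the sender's data.

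**Algorithm 1.**

**Step 1:** Define a random template $T$ from $S$ and a uniform block-preserving numbering $\pi$ of the vertices.

**Step 2:** Transmit $T$ by simulating the channel from $S$ to $T$, in which $\pi$ is averaged out.

**Step 3:** Each site numbers its vertices by aligning its graph with $T$.

We use two templates.

- *The Gaussian template* has entries $T_{\pi(e)}=\tau z_e+\xi_e$, where the $\xi_e$ are independent standard normals and $\tau^2=4(1+\epsilon)\ln n/(\kappa n)$. A site chooses the block-preserving numbering that maximizes the inner product of its standardized graph with $T$.
- *The signature template* takes $\ell_a=\lceil(1+\epsilon)\log n/(I(U_a;Y)-\epsilon)\rceil$. For each non-anchor $v\in V_a$, pass $(x_v,y_v)$ letter by letter through the channel that defines $U_a$. When $r=1$ this needs only $x_v$. The template lists the resulting words in the order $\pi$, which here numbers only the non-anchors. A site gives $v$ the position of the unique word from its block that fits its signature, and an arbitrary position if there is no unique word.

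### 3.3 Messages to unnamed vertices

Suppose that the sender has a letter $\omega_v\in[M]$ for each of the $N$ non-anchors in a block. The receiver must attach $\omega_v$ to its own copy of $v$, although the two have no common name for $v$.

Take $s=\lceil n/\log^2n\rceil$ fresh anchors, and let $z_v,z'_v\in\mathbb R^s$ be the entries between $v$ and these anchors. Put $q=\lceil\log^4n\rceil$. Split each set $\{v:\omega_v=i\}$ into as few pieces of size at most $\lceil n/q\rceil$ as possible, using the sender's names. Allowing empty pieces, we get $C_1,\dots,C_{M+q}$, where $C_i$ carries the letter $i$ for $i\le M$.

The sender lists the letters of the last $q$ pieces. It then transmits, by channel simulation, the noisy centroids
$$\mu_i=\tau\sum_{v\in C_i}z_v+\xi_i,\qquad \xi_i\sim\mathcal N(0,I_s),\qquad\tau^2=\frac{2(1+\epsilon)\ln M}{\kappa s}.$$
The receiver gives $v$ the letter of the piece that maximizes $\langle\mu_i,z'_v\rangle$.

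### 3.4 Dividing into $k$ clusters

**Algorithm 2.**

**Step 1:** Form signatures of length $\ell_a=\lceil(1+\epsilon)\log k/(I(U_a;X,Y)-\epsilon)\rceil$.

**Step 2:** For every non-anchor $v\in V_a$, run the local protocol of Lemma 4.2(b) for $U_a$ on $(x_v,y_v)$. Pad each local message to at least $\epsilon\ell_a$ bits. In each round, deliver the local messages of each block as in Section 3.3. Each party ends with a word for each non-anchor.

**Step 3:** Hash each pair (block, word) into $[R]$, where $R=\lceil k^{1+\epsilon}\rceil$, by a shared random function. Anchors get the value 1. The last sender appends the *multiset* of its $n$ values to its message.

**Step 4:** Sort the multiset and cut it into $k$ runs of length at most $\lceil n/k\rceil$. Each site assigns $v$ to the run containing the first occurrence of its own value for $v$, or to any run if that value is absent. It outputs a $k$-division nearest to this assignment in Hamming distance.

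## 4 The price of division in the Stochastic Block Model

**Theorem 4.1.** *Fix $K$, $\rho$ and $(p_{ab})$, and let $n_a/n\to w_a>0$. Let $k\le n$ with $k\to\infty$. For each type $r$, put $\Gamma_r=\sum_aw_a\gamma_{r,a}$.*

*i. Every consistent protocol of type $r$ has length at least $(\Gamma_r-o(1))\,n\log k$, whatever the number of seeds.*

*ii. If $r\in\{1,\star\}$ and $\log k\sim\log n$, there is a consistent protocol of type $r$ with length $(\Gamma_r+o(1))\,n\log k$.*

*iii. If $r\in\{1,\star\}$ and $k=n$, there is a protocol of type $r$, with length at most $(\kappa^{-1}-1+o(1))\,n\log n$, whose two numberings are identical w.h.p.*

*iv. If $\log k/\log\log n\to\infty$, then for every $r$ there is a consistent protocol of type $r$ with length at most*
$$\Big(\sum_a\frac{w_a\gamma_{r,a}}{\kappa(1+\gamma_{r,a})}+o(1)\Big)n\log k.$$

The constant in iv is at most $\Gamma_r/\rho^2$. By (2.3) and (2.4), the constants in all four parts coincide for $G(n,1/2)$.

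We first collect two coding results. We then prove a finite-$n$ form of the lower bound, and analyze the pieces of Section 3 in turn.

**Lemma 4.2.** *(a) Suppose $I(S;T)<\infty$. With shared coins, a holder of $S$ can send a prefix-free message from which all parties compute the same sample of $P_{T|S}$. Its expected length is at most $I(S;T)+\log(I(S;T)+1)+5$.*

*(b) Let $U$ be admissible for type $r$, and symmetric if $r=\star$, with ratio $\gamma'$. Let $(x,y)$ consist of $\ell$ independent copies of $(X,Y)$. There is a deterministic protocol of type $r$, with fixed-length messages totaling at most*
$$\ell\Big(\frac{\gamma'}{1+\gamma'}I(U;X,Y)+4\epsilon\Big)\ \text{bits},$$
*after which, with probability tending to 1 as $\ell\to\infty$, all parties hold the same word and that word fits $(x,y)$.*

*Proof:* Part (a) is [20, Section III].

For a conversation, apply [21, Theorem 1] with unlimited shared randomness and both outputs equal to $U$. It simulates $\ell$ copies of $U$ in total variation, in the same number of rounds, using fixed-length bin indices of total rate $c(U)+\epsilon$. The word fits $(x,y)$ by the law of large numbers, and we may then fix the coins.

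For a coordinator, the covering lemma [22, Chapter 3] gives a list of at most $2^{\ell(I(U;X,Y)+\epsilon)}$ words that w.h.p. contains a word jointly typical with $(x,y)$. For a small enough typicality parameter, this word fits $x$, $y$ and $(x,y)$. By (3.1) and symmetry, the expected number of listed words that fit $x$ is at most $2^{\ell(c/2+2\epsilon)}$, and likewise for $y$. A random hash of $\lceil\ell(c/2+3\epsilon)\rceil$ bits therefore identifies the word at both sites w.h.p. Fix a good hash.

In both cases (2.1) gives the stated rate. ∎

**Lemma 4.3.** *Consider any model of Section 2 and any protocol of type $r$ in which the fibers of $F_1$ have size at most $m$. Let $t_a$ be the expected number of $v\in V_a$ with $F_1(v)=F_2(v)$. The length is at least*
$$\sum_a\gamma_{r,a}\,t_a\log\frac{n_a}m-\frac{4n}{\rho^2}-E,$$
*where $E=0$ if $r=\star$, and $E=(n-\sum_at_a)\log k$ otherwise.*

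*Proof:* The bound is affine in the $t_a$, so we may condition on all coins. The transcript $\Pi$ then has entropy at most the length. Let $\Lambda=\{v:F_1(v)=F_2(v)\}$, and note that $H(\Lambda)\le n$. Let $L$ be the labeling that equals $F_1$ on $\Lambda$ and is blank elsewhere.

Write $\theta_a=\gamma_{r,a}$, order the blocks so that $\theta_1\ge\dots\ge\theta_K$, and put $\theta_{K+1}=0$. Give a vertex pair class $a$ if $a$ is the least index for which it meets $V_a$. Pairs of seeds have class $K+1$.

List the independent input pairs $(X_e,Y_e)$ as follows. First comes $(X_0,Y_0)=(\alpha,\beta)$, which we place in class 1. Then come the $(A_e,B_e)$ in order of class. Write $\mathbf X,\mathbf Y$ for the two lists. For a fixed $j\le K$, a prime denotes the coordinates of class at most $j$, and a double prime denotes the rest.

*The labeling has large entropy.* Let $\phi$ permute each of $V_1,\dots,V_j$ and fix all other vertices. Relabel both graphs by $\phi$, and replace $\alpha,\beta$ by $\alpha\circ\phi,\beta\circ\phi$. This preserves the law of the inputs. It leaves unchanged the named graphs, the correspondence between names, $\mathbf X''$ and $\mathbf Y''$. It therefore fixes $\Pi$ and sends $L$ to $L\circ\phi$.

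Hence, given $(\Pi,\mathbf X'',\mathbf Y'')$ and the orbit of $L$, the labeling $L$ is uniform on its orbit. Suppose $t$ vertices of $V_a$ are labeled, with fiber sizes $m_i\le m$. This block contributes to the size of the orbit the factor
$$\frac{n_a!}{(n_a-t)!\,\prod_im_i!}\ge\frac{(n_a!)^{t/n_a}}{m^t}\ge\Big(\frac{n_a}{3m}\Big)^t.$$
It follows that
$$H(L\,|\,\Pi,\mathbf X'',\mathbf Y'')\ge h_j:=\sum_{a\le j}t_a\log\frac{n_a}{3m}.\tag{4.1}$$

*Reduction to one coordinate.* For a coordinator, put
$$U=(\Pi,L),\qquad W_e=(U,X_{>e},Y_{>e}).$$
For a conversation, let the last sender append its labeling to its message. We write this as $F_1$; the argument for $F_2$ is the same. Put
$$U=(\Pi,F_1),\qquad W_e=(U,X_{<e},Y_{>e}).$$

In the second case, $W_e$ is an $r$-message transcript for $(X_e,Y_e)$. Indeed, site 1 can sample $(X_{<e},Y_{>e})$ and include it in its first message. Each site then samples its missing coordinates from their conditional law and runs the protocol.

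Let $c_e$ and $g_e$ be the values of $c$ and of $g$ (or $g_\star$) for $W_e$ and the pair $(X_e,Y_e)$. For an edge coordinate of class $a$, we have $c_e\ge\theta_ag_e$ by definition. This also holds for $e=0$, because $\alpha$ and $\beta$ are independent. In a conversation, independence gives $g_0\le0$. For a coordinator it gives $c_0\ge g_0$, and $\theta_1\le1$ by (2.4).

Independence of the coordinates gives $I(W_e;X_e|Y_e)\le I(U;X_e|\mathbf Y,X_{<e})$, with $X_{>e}$ in place of $X_{<e}$ for a coordinator. These bounds sum to $I(U;\mathbf X|\mathbf Y)$. In the same way, $\sum_eI(W_e;Y_e|X_e)\le I(U;\mathbf Y|\mathbf X)$. Let $G_j$ be the sum of $g_e$ over the classes up to $j$. Summation by parts yields
$$H(U|\mathbf X)+H(U|\mathbf Y)\ \ge\ \sum_ec_e\ \ge\ \sum_{j=1}^K(\theta_j-\theta_{j+1})G_j.\tag{4.2}$$

*A coordinator.* The labeling $L$ is determined by $\Pi$, $\Lambda$ and either input. So the left side of (4.2) is at most $2H(\Pi)+2n$. By (4.1),
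$$I(U;\mathbf X'|\mathbf X'')\ge H(L|\Pi,\mathbf X'')-H(L|\Pi,\mathbf X)\ge h_j-n,$$
and the same holds for $\mathbf Y$. The chain rule gives
$$G_j\ge I(U;\mathbf X'|\mathbf X'')+I(U;\mathbf Y'|\mathbf Y'')\ge2(h_j-n).$$
Substituting in (4.2), and using $\theta_1\le1$, proves the claim.

*A conversation.* Each message is determined by the earlier messages and one input, so $H(\Pi|\mathbf X)+H(\Pi|\mathbf Y)\le H(\Pi)$. The left side of (4.2) is thus at most
$$H(\Pi)+H(F_1|F_2)\le H(\Pi)+n+E.$$
For the same reason, conditioning on a message cannot increase the mutual information between the inputs. Therefore
$$I(\mathbf X';\mathbf Y')=I(\mathbf X;\mathbf Y|\mathbf Y'')\ge I(\mathbf X;\mathbf Y|\mathbf Y'',\Pi)\ge I(F_1;F_2|\mathbf Y'',\Pi)+I(\mathbf X';\mathbf Y'|\mathbf Y'',U).$$
By the chain rule, the last term is at least the sum of $I(X_e;Y_e|W_e)$ over the classes up to $j$. Since $L$ is determined by $\Lambda$ and either labeling, we get
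$$G_j\ge I(F_1;F_2|\mathbf Y'',\Pi)\ge H(L|\mathbf Y'',\Pi)-2n\ge h_j-2n.$$
Substitute in (4.2), and use $1+\theta_1\le\rho^{-2}$ from (2.2). ∎

For the remaining lemmas, the model is that of Theorem 4.1.

**Lemma 4.4.** *A message of $O(\log^2n+s\log n)$ bits lets site 2 locate, in order, any $s$ vertices that site 1 has chosen by name. The failure probability is at most $n^{-2}$.*

*Proof:* Let $V_0$ be the first $\ell=\lceil C\log n\rceil$ vertices of block 1 at site 1, and send the graph they induce. Site 2 finds the injection $\phi:V_0\to V_1$ that maximizes $\sum_{e\subset V_0}(A_e-p_{11})B_{\phi(e)}$.

Suppose that $\phi$ moves $j\ge1$ vertices. It then moves $N\ge j(\ell-2)/2$ pairs, and its expected score is lower than that of the identity by $N\rho p_{11}(1-p_{11})$. The difference of the two scores depends on at most $2N$ independent pairs $(A_e,B_e)$, each with bounded effect. By McDiarmid's inequality, $\phi$ ties or wins with probability $\exp(-\Omega(N))$. There are at most $n^{2j}$ such injections. For large $C$, the identity therefore wins with probability $1-O(n^{-3})$.

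For each other chosen vertex $v\in V_a$, send $a$ and the adjacencies of $v$ to $V_0$. Site 2 maximizes $\sum_{u\in V_0}(A_{vu}-p_{a1})B_{v'u}$ over $v'\in V_a\setminus V_0$. Hoeffding's inequality and a union bound over $(v,v')$ finish the proof. ∎

We analyze the protocols as if the anchors were always found correctly. To justify this, stop any run after $n^2$ bits. Incorrect anchors then add $O(1)$ to the expected length. By Markov's inequality, a run with correct anchors is stopped with probability $o(1)$.

**Lemma 4.5.** *With the Gaussian template, both sites recover $\pi$ exactly w.h.p.*

*Proof:* We adapt the argument for Gaussian weights in [2, 3]. Let $z'$ be a site's standardized graph. Its covariance $\nu$ with $z$ is $\sqrt\kappa$, or 1 if the site is the sender. Put $\lambda=\tau\nu$, so that $\lambda^2\ge4(1+\epsilon)\ln n/n$. We must show that, for every block-preserving $\phi\ne\mathrm{id}$,
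$$\Delta_\phi=\tau\sum_ez_e(z'_e-z'_{\phi(e)})+\sum_e\xi_e(z'_e-z'_{\phi(e)})>0.$$

Suppose that $\phi$ moves a set $J$ of $j$ vertices. It then moves $N\ge j(n-j/2-1)$ pairs, and there are at most $n^j$ permutations with a given $j$. W.h.p., uniformly in $\phi$, the sums over moved pairs satisfy
$$\sum z_e(z'_e-z'_{\phi(e)})\sim\nu N,\qquad\sum(z'_e-z'_{\phi(e)})^2\sim2N,\qquad\sum(z'_e)^2\sim N.$$
Indeed, by McDiarmid's inequality a deviation of $n^{-1/4}N$ has probability $\exp(-\Omega(j\sqrt n))$. Condition on graphs with these properties. The first term of $\Delta_\phi$ is then $(1+o(1))\lambda N$.

If $j\le\epsilon n/2$, the Gaussian tail bound gives
$$\mathbb P(\Delta_\phi\le0)\le\exp\big(-(1-o(1))\lambda^2N/4\big)\le n^{-(1+\epsilon/3)j}.$$

If $j>\epsilon n/2$, write the second term as $\sum\xi_ez'_e-\sum\xi_ez'_{\phi(e)}$, with both sums over the pairs that meet $J$. The first sum depends only on $J$ and has variance $O(n^2)$. W.h.p. it is $O(n^{3/2})=o(\lambda N)$ for all of the at most $2^n$ such sets $J$. The second sum has variance $(1+o(1))N$. It exceeds $(1-o(1))\lambda N$ with probability at most
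$$\exp\big(-(1-o(1))\lambda^2N/2\big)\le n^{-(1+\epsilon/3)j}.$$

The lemma follows because $\sum_{j\ge1}n^{-\epsilon j/3}\to0$. ∎

**Lemma 4.6.** *In Section 3.3, suppose that $\log\log n\ll\log M=O(\log n)$, and that the letters are independent of the edges to the fresh anchors. Then the message has expected length at most $(1+\epsilon)\kappa^{-1}N\log M+o(n)$. Each vertex receives its letter with probability $1-o(1)$, uniformly over the vertices.*

*Proof:* The mutual information between the sender's data and the centroids is at most the expected relative entropy of their conditional law from the standard normal law. In nats, this is
$$\frac{\tau^2}2\sum_i\mathbb E\Big\|\sum_{v\in C_i}z_v\Big\|^2=\frac{\tau^2sN}2=\frac{(1+\epsilon)N\ln M}\kappa.$$
Lemma 4.2(a) gives the length, since the listed letters add only $O(\log^5n)$ bits.

Fix $v$, and condition on the pieces and on $(z_v,z'_v)$. W.h.p., $\|z'_v\|^2\sim s$ and $\langle z_v,z'_v\rangle\sim\sqrt\kappa\,s$. For every $i$, the variable
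$$\langle\mu_i,z'_v\rangle-\tau\langle z_v,z'_v\rangle\mathbf 1\{v\in C_i\}$$
is centered and subgaussian. By Hoeffding's lemma, its variance proxy is $(1+O(\tau^2\lceil n/q\rceil))\|z'_v\|^2$, which is $(1+o(1))s$.

Since $\ln(M+q)\sim\ln M$, all of these variables are w.h.p. at most $(1+o(1))\sqrt{2s\ln M}$. For the piece that contains $v$, the variable is w.h.p. $o(\sqrt{s\ln M})$ in absolute value. That piece has the additional term $\tau\langle z_v,z'_v\rangle\sim\sqrt{2(1+\epsilon)s\ln M}$, so it has the largest score. ∎

*Proof of Theorem 4.1:* For part i, apply Lemma 4.3 with $m=\lceil n/k\rceil$ and $t_a=n_a-o(n)$.

For the other parts, it suffices to prove the bounds with $\gamma'_a$ in place of $\gamma_{r,a}$ and with an extra $O(\epsilon)$ in the constants. A diagonal argument then lets $\epsilon\to0$ and $\gamma'_a\to\gamma_{r,a}$.

*The saving from a template.* View $\pi$ as a function of site 1's names, so that it is independent of $S$. Suppose that site 1 recovers it with $o(n)$ expected errors. Then $H(\pi|S,T)\le n+o(n\log n)$, while $H(\pi)\sim n\log n$. Hence
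$$I(S;T)=I(S,\pi;T)-I(\pi;T|S)=I(S,\pi;T)-(1-o(1))\,n\log n.\tag{4.3}$$
By Lemma 4.2(a), Algorithm 1 has length at most $I(S;T)+O(\log n)$. The simulation preserves the joint law of the inputs and $T$, and hence that of the two outputs.

*Part ii.* Use the signature template, and note that $I(U_a;X)\ge I(U_a;Y)$. At either site, the word of $v$ fits the signature of $v$ w.h.p. Every other word is independent of that signature, so by (3.1) it fits with probability at most $n^{-1-\epsilon}$. Both sites therefore recover $\pi$ with $o(n)$ expected errors.

Number the anchors last, cut the numbers into $k$ runs, and let each site output a nearest $k$-division. The last step at most doubles the distance from the division defined by $\pi$, so the protocol is consistent.

Comparing the template with independent letters gives $I(S,\pi;T)\le\sum_an_a\ell_aI(U_a;X,Y)$. For both types of protocol,
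$$\frac{I(U_a;X,Y)}{I(U_a;Y)}=1+\frac{I(U_a;X|Y)}{I(U_a;Y)}=1+\gamma'_a.$$
By (4.3), the length is at most $(\sum_aw_a\gamma'_a+O(\epsilon))\,n\log n$.

*Part iii.* Use the Gaussian template. Comparison with the standard normal law bounds $I(S,\pi;T)$ by $\binom n2\tau^2/2$ nats, which is at most $(1+\epsilon)\kappa^{-1}n\log n$ bits. Now apply Lemma 4.5 and (4.3).

*Part iv.* Use Algorithm 2. Each delivery has fresh anchors, so Lemma 4.6 applies to it. With Lemma 4.2(b), the deliveries cost at most
$$\sum_an_a\Big(\frac{\gamma'_a}{\kappa(1+\gamma'_a)}+O(\epsilon)\Big)\log k.$$
The multiset costs at most $\lceil\log\binom{R+n}n\rceil\le\epsilon n\log k+O(n)$ bits.

It remains to prove consistency. Call a non-anchor *good* if all of its deliveries are correct and its local protocol succeeds. In expectation, all but $o(n)$ vertices are good. The word of a good vertex $v$ is the output of an error-free local run, which is a function of $(x_v,y_v)$. If another good vertex $v'$ of the same block has the same word, then that word fits the independent pair $(x_{v'},y_{v'})$. So by (3.1) and the choice of hash, two given vertices are both good and share a value with probability at most $2k^{-1-\epsilon}$.

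Let $F$ be the $k$-division obtained by sorting the vertices by the last sender's values, with ties broken arbitrarily. Step 4 assigns a good vertex as $F$ does, unless its value occurs in more than one run. Fewer than $k$ values do so. Let $N_i$ be the number of good vertices with the $i$th such value. The first vertex with each value is assigned correctly if it is good. Hence the number of wrong assignments is at most $\sum_i(N_i-1)^+$ plus twice the number of vertices that are not good. By the Cauchy–Schwarz inequality,
$$\mathbb E\sum_i(N_i-1)^+\le\Big(k\,\mathbb E\sum_iN_i(N_i-1)\Big)^{1/2}\le\sqrt2\,nk^{-\epsilon/2}=o(n).$$
Passing to a nearest $k$-division at most doubles the distance from $F$. Both outputs are thus within $o(n)$ of $F$ in expectation. ∎

**Remark 4.7.** In part ii, a coordinator can compute both outputs and append the corrections, at a cost of $o(n\log n)$ bits. With a coordinator, *exact* matching therefore costs $(\Gamma_\star+o(1))\,n\log n$ in every model of Theorem 4.1.

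## 5 Consequences

### 5.1 Sharp constants

**Corollary 5.1.** *Consider $\rho$-correlated $G(n,1/2)$ graphs, with $k\le n$ and $\log k/\log\log n\to\infty$. The optimal length of a consistent protocol is*
$$(1+o(1))\,\frac{1-\rho^2}{\rho^2}\,n\log k\quad\text{for every }1\le r\le\infty,$$
*and it is*
$$(1+o(1))\,\frac{1-\rho}{1+\rho}\,n\log k\quad\text{for }r=\star.$$
*For $k=n$, the same lengths are necessary and sufficient for matching every vertex w.h.p. Seeds change neither constant.*

*Proof:* Substitute (2.3) and (2.4) in parts i, iii and iv of Theorem 4.1. ∎

The bounds remain close at moderate densities. Several simulations in [1] use edge probability $0.6$ within blocks and $0.3$ across blocks, with $\rho=0.6$. For these parameters, matching with a coordinator has constant $\Gamma_\star\approx0.2368$. For every $k$ allowed in part iv, the constant for dividing lies between $0.2368$ and $0.2394$.

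### 5.2 The value of a second message

At density $1/2$, a reply is useless. At small densities it saves an unbounded factor.

**Corollary 5.2.** *Consider $\rho$-correlated $G(n,p)$ graphs with $p$ fixed and $k$ as in Corollary 5.1. One message needs at least $(\rho^{-1}-1-o(1))\,n\log k$ bits. Two messages need at most $(\eta(p)+o(1))\,n\log k$ bits, where*
$$\eta(p)=O_\rho\Big(\frac{\log\log(1/p)}{\log(1/p)}\Big)\quad\text{as }p\to0.$$

*Proof:* The first claim follows from (2.2) and part i of Theorem 4.1.

For the second, let $\delta=1/\log(1/p)$. Let $U_1$ equal 1 when $X=1$, and be an independent Bernoulli$(\delta)$ variable when $X=0$. Let the reply be $U_2=U_1Y$. Writing $h$ for binary entropy,
$$c(U)\le I(U_1;X)+H(U_2|X,U_1)\le p\log(1/\delta)+p+\delta h(p)=O(p\log\log(1/p)).$$
Also $\mathbb P(U_2=1)\ge\rho p$ and $\mathbb P(U_2=1\,|\,U_1=1)\le p/\delta$. Hence
$$I(U;X,Y)\ge H(U_2|U_1)\ge\rho p\log(\delta/p).$$
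By (2.1), $\gamma_2/(1+\gamma_2)\le c(U)/I(U;X,Y)$. Now apply part iv. ∎

### 5.3 LSGM with clusters smaller than the blocks

LSGM fills its clusters one at a time. Each cluster takes, from each graph, a prescribed number of the unassigned vertices nearest to a centroid [1, Section 3.2]. We assume that ties are broken by name.

**Corollary 5.3.** *Let $K$ be arbitrary, and let every $p_{ab}$ lie in $[p_0,1-p_0]$. Run LSGM with any embedding of each graph into $\mathbb R^d$ that is computed from that graph alone. Allow any rule for choosing the rotations, centroids and cluster sizes, and any matching subroutine. Suppose that at most $k$ clusters are formed, counting all levels of reclustering. Suppose also that each final cluster has at most $m<n_{\min}:=\min_an_a$ unseeded vertices from each graph. Then the expected fraction of correctly matched vertices is at most*
$$C(\rho,p_0)\,\frac{1+kd\log n/n}{\log(n_{\min}/m)}.$$

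*Proof:* We turn the clustering into a coordinator's message. The rotation can be absorbed into the centroids. Within one graph, a cluster then consists of the unassigned points in an open ball, together with the first few unassigned points on its boundary.

Balls in $\mathbb R^d$, open or closed, have VC dimension $d+1$ [23]. By Sauer's lemma, each kind cuts out at most $(n+1)^{d+1}$ subsets of a site's embedded points, and the site can enumerate these subsets. A cluster is therefore specified by two such subsets and a count, which takes $O(d\log n)$ bits.

The same applies at each reclustering, because the new embedding depends only on the site's own graph, the seeds and the parent cluster. The whole division thus takes $O(kd\log n)$ bits. A correctly matched vertex must be clustered consistently, so Lemma 4.3 with $r=\star$ gives the bound. ∎

Take a fixed number of blocks of linear size, with $k=\Theta(n^x)$ and $m=O(n^{1-x})$ for a constant $0<x<1$. The accuracy is then $O(1/\log n+d/n^{1-x})$. It tends to zero unless $d$ is of the order of the cluster size. In particular, it tends to zero for the choice $x=1/3$, $d\ll\sqrt n$ discussed in [1], however many seeds are available. This proves the failure anticipated there, and shows that no other embedding of the same dimension avoids it.

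## 6 Discussion

The block structure of an SBM can be read from each graph separately. Any much finer consistent division must be paid for, at a positive price for each bit of each vertex's cluster label. We have found that price for unbiased edges, and for matching in every dense block model by one message or by a coordinator.

Some cases remain open. For biased edges, our bounds differ by a factor of at most $\rho^{-2}$ when $k\le n^{1-\Omega(1)}$ or when there are at least two messages. For biased edges we also do not know whether exact matching by one message costs more than almost exact matching. Our protocols for dividing require $\log k\gg\log\log n$, and all of our upper bounds assume fixed edge probabilities.

Finally, we have counted bits and ignored running time. Several steps use exhaustive search, and we report no experiments. It would be useful to know whether the same constants can be attained by a procedure as fast as LSGM.

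## References

[1] V. Lyzinski, D. L. Sussman, D. E. Fishkind, H. Pao, L. Chen, J. T. Vogelstein, Y. Park, C. E. Priebe. Spectral clustering for divide-and-conquer graph matching. arXiv:1310.1297.

[2] Y. Wu, J. Xu, S. H. Yu. Settling the sharp reconstruction thresholds of random graph matching. *IEEE Trans. Inf. Theory*, 2022.

[3] L. Ganassali. Sharp threshold for alignment of graph databases with Gaussian weights. *MSML*, 2021.

[4] C. Mao, Y. Wu, J. Xu, S. H. Yu. Random graph matching at Otter's threshold via counting chandeliers. *STOC*, 2023.

[5] V. Lyzinski, D. E. Fishkind, C. E. Priebe. Seeded graph matching for correlated Erdős–Rényi graphs. arXiv:1304.7844.

[6] N. Fraiman, M. Nisenzon. Exact recovery for seeded graph matching. arXiv:2602.06832.

[7] M. Mitzenmacher, T. Morgan. Reconciling graphs and sets of sets. arXiv:1707.05867.

[8] P. K. Vippathalla, M.-A. Badiu, J. P. Coon. Graph compression with side information at the decoder. arXiv:2311.09111.

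[9] J. Liu, P. Cuff, S. Verdú. Secret key generation with limited interaction. *IEEE Trans. Inf. Theory*, 2017.

[10] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. arXiv:1901.09100.

[11] A. Bogdanov, E. Mossel. On extracting common random bits from correlated sources. *IEEE Trans. Inf. Theory*, 2011.

[12] V. Guruswami, J. Radhakrishnan. Tight bounds for communication-assisted agreement distillation. *CCC*, 2016.

[13] Y. Choi, W. Szpankowski. Compression of graphical structures: fundamental limits, algorithms, and experiments. *IEEE Trans. Inf. Theory*, 2012.

[14] E. Tuncel. Capacity/storage tradeoff in high-dimensional identification systems. *IEEE Trans. Inf. Theory*, 2009.

[15] T. Kohonen. Correlation matrix memories. *IEEE Trans. Computers*, 1972.

[16] M. Braverman, A. Rao. Information equals amortized communication. *IEEE Trans. Inf. Theory*, 2014.

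[17] V. Anantharam, A. Gohari, S. Kamath, C. Nair. On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover. arXiv:1304.6133.

[18] C. Nair. Equivalent formulations of hypercontractivity using information measures. *International Zurich Seminar*, 2014.

[19] K. Oleszkiewicz. On a nonsymmetric version of the Khinchine–Kahane inequality. In *Stochastic Inequalities and Applications*, 2003. See also R. O'Donnell, *Analysis of Boolean Functions*, Section 10.2.

[20] C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. arXiv:1701.02827.

[21] M. H. Yassaee, A. Gohari, M. R. Aref. Channel simulation via interactive communications. arXiv:1203.3217.

[22] A. El Gamal, Y.-H. Kim. *Network Information Theory*. Cambridge University Press, 2011.

[23] R. M. Dudley. Balls in $\mathbb R^k$ do not cut all subsets of $k+2$ points. *Adv. Math.*, 1979.
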